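# Exact tallies of public random samples are private on unpredictable data

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy under partial knowledge explains why an exact count can be safe to publish. The usual guarantees assume that the attacker knows some records, and that the others are independent or only locally dependent. One bit of knowledge of another kind can void them.

We show that independent random participation makes these assumptions unnecessary, even if the list of participants is public. The records may be arbitrarily correlated, and the attacker's knowledge may take any form that does not depend on the participation coins. If she cannot forecast the binary records accurately, then in her view their exact tally is statistically close to a quantity masked by independent Gaussian noise. For a survey of $n$ people at a fixed sampling rate $q$, and a fixed $\lambda<1/2$, min-entropy $nH(\lambda)+\mathrm{polylog}(n)$ gives variance $(1-o(1))q(1-q)\lambda(1-\lambda)n$ with negligible error. This variance is optimal. Under linear min-entropy, we also obtain privacy for elections in which turnout probabilities depend on the opinions, and for $n/\mathrm{polylog}(n)$ non-adaptive surveys on fresh samples.

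The guarantees are causal: they compare the release with the one obtained by changing the target's record. Their constants are large, and they require $\ln(1/\delta)=O(n^{1/5})$.

## 1 Introduction

Differential privacy (DP) protects a record against an attacker who may know all the others. No exact count meets this requirement, yet exact counts are published after every election and most surveys. Privacy under partial knowledge accounts for this practice by treating the attacker's uncertainty as noise. In particular, Desfontaines, Mohammadi, Krahmer and Basin [DMKB19] proved that an exact count is private, with exponentially small $\delta$, if the unknown records are independent and none is too predictable.

Real attackers do not fit this description. Take a campaign that studies the outcome of a referendum. It holds past results, market research and a social graph. The opinions it wants to infer are correlated in ways that nobody can model. It may also have the register of who voted. We might believe that this attacker lacks a lot of information about the electorate, but we can hardly say which information she lacks.

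This dependence on a model of the attacker is a central objection to the whole approach [SU20]. It also obstructs composition, since each release creates correlations and aggregate knowledge. Can an exact count be private if we assume only *how much* the attacker does not know? What privacy level does this give? And does the guarantee survive many releases?

### 1.1 Approach and contributions

For a count over a fixed population, the first answer is no. But surveys and elections count a *random* subset of the population. We show that this randomness suffices even when the attacker sees all of it, provided that the rest of her knowledge does not depend on the participation coins.

First, we prove an analogue of the leftover hash lemma for integer sums (Theorem 1). If every forecast available to the attacker has a large squared error, except with tiny probability, then the exact tally is within statistical distance $\delta$ of a quantity masked by Gaussian noise. The variance is essentially her forecasting error, and polylogarithmic uncertainty is enough.

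Second, we derive the privacy of surveys under arbitrary correlations (Theorem 2), and find the asymptotically optimal variance for a given min-entropy (Proposition 2). The worst attacker is one who knows only the population total.

Third, we treat elections, where the probability of taking part may depend on all opinions (Theorem 3). If these probabilities are bounded away from $0$ and $1$, and the opinions keep linear min-entropy given the turnout, then $\varepsilon=O(\sqrt{\ln(1/\delta)/n})$ for $\delta\ge e^{-cn^{1/5}}$.

Fourth, we prove that the privacy loss of $k$ non-adaptive surveys on fresh samples grows like $\sqrt k$, as long as each question is sufficiently unpredictable on its own (Theorem 4). No assumption is made on the dependencies between questions.

### 1.2 Related work

Privacy from the attacker's uncertainty was developed in [Dua09, BBG+11, BGKS13]. Counting queries were analyzed for locally dependent records in [GK17], and for independent records in [DMKB19, Theorem 3]. The composition theorem of [DMKB19] needs a bound on the dependency between mechanisms. Breutigam and Reischuk [BR26] obtain composition by randomly partitioning the database. The privacy provided by a *secret* sample is well understood [LQS12], but that argument does not apply when the sample is known. The closest result in spirit is by Choi et al. [CDL+23], who prove distributional privacy for min-hash with public hash functions and high-entropy inputs.

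The leftover hash lemma [ILL89, DORS08] would let a curator extract noise from the data and add it to the count. Our question concerns the unmodified count. Its Gaussian version [AGHS13] assumes a Gaussian source.

Integer inner products of weak sources are known to be anti-concentrated, or nearly uniform modulo small integers [MMP+10, CR12, HMST22]. The closest result is by Rao and Yehudayoff [RY22]. For sources of linear entropy, they bound point probabilities by $O(1/\sqrt n)$ and differences between nearby probabilities by $O(1/n)$. They exclude far fewer samples than we do. However, additive estimates of this size do not control probability ratios in the tails, as negligible $\delta$ requires. Central limit theorems for random projections [Sud78, DF84, Ree17] assume concentrated norms and small overlaps, and their quantitative forms have polynomial error.

We borrow several techniques. Lemma 2 is a Euclidean variant of density-restoring partitions [GPW17], and is related to the removal of dense clusters in [AR15]. The pools in Sections 4.2 and 5 are the blanket decomposition of [BBGN19], which [DMKB19] applies to the votes and we apply to participation. Lemma 5 adapts the martingale argument of [DRV10].

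### 1.3 Background on existing definitions

Unless stated otherwise, a database $D$ is a random element of $\{0,1\}^n$, with $n\ge2$. The attacker's knowledge $B$ is a discrete random variable. Logarithms are natural and $0<\delta<1/2$.

| Notation | Meaning |
|---|---|
| $L$ | $\ln(n/\delta)$ |
| $H(\lambda)$ | Binary entropy |
| $H_\infty(D\mid B)$ | $-\ln\mathbb E_B\max_x\mathbb P[D=x\mid B]$, as in [DORS08] |
| $d_{TV}$ | Total variation distance |
| $\lfloor u\rceil$ | Integer nearest to $u$ |

We write $Y\approx_{\varepsilon,\delta}Y'$ if $\mathbb P[Y\in F]\le e^\varepsilon\mathbb P[Y'\in F]+\delta$ for all events $F$, and likewise with $Y$ and $Y'$ exchanged.

**Definition 1 (scenario).** A *$g$-scenario* is a triple of jointly distributed variables $(D,D',B)$ in which $D$ and $D'$ differ in at most $g$ records. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-private* in this scenario if $(B,\mathcal M(D))\approx_{\varepsilon,\delta}(B,\mathcal M(D'))$.

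This covers the notions studied in [DMKB19].

- Condition the data on $D(i)=a$, and obtain $D'$ by replacing this record with $b$. This 1-scenario expresses *causal* DP (see also [TSD20]).
- If the target is independent of the other records given $B$, the same scenario expresses *passive partial knowledge DP*. More generally, that notion follows from a $g$-scenario whenever, given $B$, the laws of the data under $D(i)=a$ and $D(i)=b$ can be coupled to differ in at most $g$ records, as in [SWC17].
- The *active* versions require privacy for each fixed value of $B$. Our results give them when the hypotheses hold for each such value.

Under unrestricted correlations, we cannot hope to prevent all inference about the target: an accurate poll reveals the general trend, and the trend may predict her opinion.

## 2 Unpredictable data

### 2.1 Deterministic mechanisms

**Example 1.** Suppose the votes are uniform and the attacker knows the parity of all votes but her target's. She has only one bit of information, but the total reveals the target's vote.

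This problem is not specific to counting.

**Proposition 1.** *Let $f$ be deterministic, and suppose that flipping record $i$ changes $f$ for a fraction $\beta>0$ of the values of the other records. Then there is a distribution of the other records, with min-entropy at least $(n-1)\ln2-\ln(4/\beta)$, under which $f(D)$ determines $D(i)$.*

*Proof.* Color each output $0$ or $1$ at random. Keep those values of the other records for which the color of $f(D)$ equals $D(i)$, for both choices of $D(i)$. The expected fraction kept is $\beta/4$. Fix a coloring that keeps at least this fraction, and take the uniform distribution on the values kept. ∎

### 2.2 Public samples

**Definition 2 (public poll).** Let $q\in[0,1]^n$ be fixed, or a function of $B$. A *public sample with rates $q$* is a vector $S\in\{0,1\}^n$ whose coordinates, given the data and $B$, are independent with $\mathbb P[S_j=1]=q_j$. The *public poll* releases
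$$\mathcal M(D)=(S,\;S\cdot D).$$

Put $v_j=q_j(1-q_j)$. For real or complex vectors, we write
$$\langle u,u'\rangle=\sum_jv_ju_ju'_j,\qquad \|u\|^2=\sum_jv_j|u_j|^2 .$$
A *forecast* is a vector $c\in\mathbb R^n$, for instance the attacker's estimated probability that each person says yes. Its error $\|D-c\|^2$ is a weighted Brier score.

**Definition 3 (unpredictability).** $D$ is *$(\sigma,\Delta)$-unpredictable given $B$* if every forecast $c(B)$ satisfies
$$\mathbb P\big[\|D-c(B)\|\le\sigma\big]\le e^{-\Delta}.$$

This criterion follows from entropy, and it degrades gradually with extra knowledge.

**Lemma 1.**

1. *If all $q_j\in[\tau,1-\tau]$ with $\tau>0$, $\lambda\le1/2$, and $H_\infty(D\mid B)\ge nH(\lambda)+\Delta$, then $D$ is $(\sigma,\Delta)$-unpredictable given $B$, with $\sigma^2=\tau(1-\tau)\lambda(1-\lambda)n$.*
2. *Appending a variable with $N$ possible values to $B$ decreases $\Delta$ by at most $\ln N$. The same holds for $H_\infty$.*
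3. *Let $D^*$ be a conditionally independent copy of $D$ given $B$. If $\mathbb P[\|D-D^*\|\le2\sigma]\le e^{-2\Delta}$, then $D$ is $(\sigma,\Delta)$-unpredictable given $B$.*

*Proof.* For the first claim, let $X$ be uniform on the points of the cube within distance $\sigma$ of $c$, and let $p_j=\mathbb EX_j$. Then
$$\sum_jp_j(1-p_j)\le\mathbb E\sum_j(X_j-c_j)^2\le\lambda(1-\lambda)n .$$
The expansion $H(p)=\ln2-\sum_{m\ge1}\frac{(1-4p(1-p))^m}{2m(2m-1)}$ shows that $H(p)$ is an increasing concave function of $p(1-p)$. So the entropy of $X$ is at most $\sum_jH(p_j)\le nH(\lambda)$. Each ball thus has at most $e^{nH(\lambda)}$ points, which proves the claim.

The second claim is a union bound over the $N$ values. For the third, let $m(B)$ be the conditional success probability of a forecast. The triangle inequality gives $\mathbb E[m(B)^2]\le e^{-2\Delta}$, so $\mathbb E[m(B)]\le e^{-\Delta}$. ∎

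## 3 Exact vs. noisy tallies

Our main result states that, in the attacker's view, the exact tally already contains Gaussian noise.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for all $\eta\in(0,1/2]$. Let $S$ be a public sample, and let $D$ be $(\sigma,\Delta)$-unpredictable given $B$, with*
$$\sigma^2\ge CL^5/\eta^3,\qquad\Delta\ge CL^4/\eta^2 .$$
*Then there is a real random variable $U$, jointly distributed with $(B,S)$, such that*
$$d_{TV}\Big((B,S,S\cdot D),\;(B,S,\lfloor U+G\rceil)\Big)\le\delta,\tag{1}$$
*where $G\sim\mathcal N(0,(1-\eta)\sigma^2)$ is independent of $(B,S,U)$.*

The tally itself need not be close to a Gaussian. Even for independent records, the error of a normal approximation is typically only polynomially small. We reach negligible error by absorbing the discrepancy into $U$. The proof has three stages.

1. We cut the attacker's distribution into cells, each of which is spread out like a uniform distribution on a high-dimensional ball.
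2. In each cell, we show that the Laplace transform of the tally is within 10% of a Gaussian one on a large complex disc.
3. We divide out a slightly narrower Gaussian. The 10% estimate is enough to show that what remains is nonnegative, up to a negligible error.

Fix universal constants $C_1$, $C_2$ and $C$, each sufficiently large in terms of the previous ones, and set
$$K=\sqrt{C_1L/\eta},\qquad R=6K,\qquad p=\lceil C_1L\rceil,\qquad M=C_2pR^4 .$$
The hypotheses of the theorem give
$$\sigma\ge C_2pR^3,\qquad e^{-\Delta/2}<\frac{\delta\,n^{-M/2}}{3(n+1)} .\tag{2}$$

### 3.1 Decomposing the attacker's distribution

**Lemma 2.** *Let $\theta$ be a distribution on $\{0,1\}^n$ that gives mass at most $e^{-\Delta/2}$ to each ball of radius $\sigma$. Outside a set of mass at most $\delta/3$, the cube can be partitioned into cells with the following properties. Each cell has a center $c\in[0,1]^n$, a radius $r\in(\sigma,\sqrt n]$ and an integer $m$. If $X$ is drawn from $\theta$ conditioned on the cell, then $\|X-c\|\le r$, $\lfloor q\cdot X\rfloor=m$, and*
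$$\mathbb P\big[\|X-c'\|\le tr\big]\le t^M\qquad\text{for all }c'\in\mathbb R^n,\ t\in[1/2,1].\tag{3}$$

*Proof.* We remove cells one at a time, while the remaining mass exceeds $\delta/3$. Choose $m$ such that the set $A$ of remaining points with $\lfloor q\cdot x\rfloor=m$ has mass at least $\delta/(3(n+1))$. Maximize
$$r^{-M}\,\theta\{x\in A:\|x-c\|\le r\}$$
over $c\in[0,1]^n$ and $r\in[1,\sqrt n]$. The maximum exists by upper semicontinuity. The new cell is the intersection of $A$ with the maximizing ball.

A ball of radius $\sqrt n$ covers the cube, so by (2) the maximum exceeds $e^{-\Delta/2}$. Since $r\ge1$, the cell has mass greater than $e^{-\Delta/2}$, and hence $r>\sigma\ge2$.

In (3), we may assume $c'\in[0,1]^n$, since clipping $c'$ does not increase its distance to any point of the cube. Then $(c',tr)$ is a competitor in the maximization, which gives (3). ∎

### 3.2 The Laplace transform in a cell

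Fix a cell, and let $X$ be as in Lemma 2, independent of $S$. Put $z=(X-c)/r$, so that $\|z\|\le1$ and $|z_j|\le1/r$. With $t_S=(S-q)\cdot c+m$, the normalized tally is
$$T=\frac{S\cdot X-t_S}{r}=(S-q)\cdot z+\rho(X),\qquad\rho(X)=\frac{q\cdot X-m}{r}\in[0,1/r].$$
For each $S$, define the entire function
$$W(w)=e^{-w^2/2}\,\mathbb E\big[e^{wT}\mid S\big].$$

**Lemma 3.** *With probability at least $1-3e^{-p/25}$ over $S$, we have $|W(w)-1|\le1/10$ for all complex $w$ with $|w|\le R/4$.*

*Proof.* We first show that
$$\mathbb E_S|W(w)|^{2p}\le e^{p/25}\qquad\text{whenever }|w|=R.\tag{4}$$

For complex $a$ with $|a|\le1$, the bound $\mathbb E|S_j-q_j|^l\le v_j$ for $l\ge2$ gives $\mathbb Ee^{(S_j-q_j)a}=1+\zeta$, where $|\zeta-v_ja^2/2|\le v_j|a|^3/4$. Since $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$,
$$\big|\mathbb Ee^{(S_j-q_j)a}\big|\le\exp\big(v_j\operatorname{Re}(a^2)/2+v_j|a|^3\big).\tag{5}$$

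Take independent copies $X^1,\dots,X^{2p}$ of $X$, with normalizations $z^1,\dots,z^{2p}$. Let $w_l=w$ for $l\le p$ and $w_l=\bar w$ for $l>p$. Put $u^l=\sum_{s\le l}w_sz^s$ and $u=u^{2p}$. By (2),
$$|u_j|\le\kappa:=2pR/r\le2/(C_2R^2).$$
Expand $|W|^{2p}$ over these copies, and apply (5) to each coordinate of $S$. We get $\mathbb E_S|W(w)|^{2p}\le\mathbb Ee^\Psi$, where
$$\Psi=\kappa+\tfrac12\operatorname{Re}\Big(\langle u,u\rangle-\sum_lw_l^2\Big)+\kappa\|u\|^2 .$$
The first term accounts for the remainders $\rho(X^l)$.

To bound $\Psi$, define, with $0/0=0$,
$$\xi_l=\max\left(\sqrt{1-\|z^l\|^2},\ \frac{|\langle u^{l-1},z^l\rangle|}{\|u^{l-1}\|}\right)\in[0,1].$$
Condition on the earlier copies, and suppose $\xi_l\ge t$ with $0<t\le1/2$. Then either $\|z^l\|^2\le1-t^2$, or $\langle\mathbf e,z^l\rangle\ge t$ for a unit vector $\mathbf e$ in one of the directions $\pm\operatorname{Re}u^{l-1}$, $\pm\operatorname{Im}u^{l-1}$. In the second case, $\|z^l-t\mathbf e\|^2\le1-t^2$. By (3), each of these five events has probability at most $(1-t^2)^{M/2}$. Using the value $t=1/2$ to cover $t\in(1/2,1]$, we obtain
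$$\mathbb P[\xi_l\ge t\mid X^1,\dots,X^{l-1}]\le5e^{-Mt^2/8}\qquad\text{for all }t>0.\tag{6}$$

Let $\Xi=\sum_l\xi_l$ and $N=\max_l\|u^l\|$. Summing the inequalities
$$\|u^l\|^2\le\|u^{l-1}\|^2+2R\xi_l\|u^{l-1}\|+R^2$$
gives $N^2\le2R\Xi N+2pR^2$, so $N\le2R\Xi+R\sqrt{2p}$. Moreover,
$$\Big|\langle u,u\rangle-\sum_lw_l^2\Big|=\Big|\sum_l\big(2w_l\langle u^{l-1},z^l\rangle-w_l^2(1-\|z^l\|^2)\big)\Big|\le2R\Xi N+R^2\Xi^2 .$$
Therefore
$$\Psi\le\kappa(1+4pR^2)+(\tfrac52+8\kappa)R^2\Xi^2+R^2\Xi\sqrt{2p}.$$
The first term is at most $p/100$, and the last is at most $p/100+50R^4\Xi^2$. Since $\Xi^2\le2p\sum_l\xi_l^2$,
$$\Psi\le p/50+a\sum_l\xi_l^2,\qquad\text{where }a=122pR^4 .$$
By (6), the conditional expectation of each $e^{a\xi_l^2}$ is at most $1+5a/(M/8-a)$. For large $C_2$, this is at most $e^{1/100}$. Multiplying these $2p$ bounds proves (4).

Now, $|W|^{2p}$ is subharmonic. By the Poisson kernel bound, its supremum on $|w|\le R/2$ is at most three times its average on $|w|=R$. So (4) and Markov's inequality show that, with probability at least $1-3e^{-p/25}$,
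$$|W(w)|\le e^{1/25}<1.05\qquad\text{for all }|w|\le R/2.$$
In that case $W-1$ vanishes at $0$ and has real part at most $0.05$ on this disc. The Borel–Carathéodory inequality gives $|W-1|\le0.1$ on the disc of half the radius. ∎

### 3.3 Extracting the Gaussian

**Lemma 4.** *In each cell, there is a real variable $U$, jointly distributed with $S$, such that $(S,S\cdot X)$ is within distance $\delta/3$ of $(S,\lfloor U+G_r\rceil)$, where $G_r\sim\mathcal N(0,(1-\eta)r^2)$ is independent of $(S,U)$.*

*Proof.* Let $f(y)=\mathbb P[S\cdot X=y\mid S]$, and let $\varphi$ be its characteristic function.

*High frequencies.* Let $X^*$ be an independent copy of $X$. We have $|\mathbb Ee^{\pm\mathrm i\omega S_j}|^2=1-2v_j(1-\cos\omega)$, and $1-\cos\omega\ge\omega^2/5$ for $|\omega|\le\pi$. By (3), $\|X-X^*\|>r/2$ except with probability $2^{-M}$. Hence
$$\mathbb E_S|\varphi(\omega)|^2\le\mathbb Ee^{-(1-\cos\omega)\|X-X^*\|^2}\le2^{-M}+e^{-\omega^2r^2/20}.$$
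So $\alpha_S=\frac1{2\pi}\int_{K/r\le|\omega|\le\pi}|\varphi|$ has expectation at most $2^{-M/2}+e^{-K^2/40}$. With $x_y=(y-t_S)/r$, Fourier inversion gives, for all integers $y$,
$$\left|f(y)-\frac1{2\pi r}\int_{-K}^Ke^{-\omega^2/2}\,W(\mathrm i\omega)\,e^{-\mathrm i\omega x_y}\,d\omega\right|\le\alpha_S.\tag{7}$$

*Deconvolution.* Fix an $S$ that satisfies the conclusion of Lemma 3. Let $\psi$ be the density of $(G_r+V)/r$, where $V$ is independent and uniform on $[-1/2,1/2]$. Then
$$\mathbb P\big[\lfloor t_S+rx+G_r\rceil=y\big]=\psi(x_y-x)/r .\tag{8}$$
The Laplace transform of $\psi$ is $e^{(1-\eta)w^2/2}h(w)$, where $h(w)=\frac{\sinh(w/2r)}{w/2r}$.

The square $|\operatorname{Re}w|,|\operatorname{Im}w|\le K$ lies in the disc of Lemma 3. On this square, $|h-1|\le1/100$ by (2), so $|W/h-1|\le1/5$. Define
$$Q(x)=\frac1{2\pi\mathrm i}\int_{-\mathrm iK}^{\mathrm iK}e^{\eta w^2/2-wx}\,\frac{W(w)}{h(w)}\,dw .$$
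This function is real by conjugate symmetry, and $|Q|\le K$. By Fubini's theorem, the term subtracted from $f(y)$ in (7) equals $(Q*\psi)(x_y)/r$.

*Positivity.* Let $\beta$ be the point of $[-K,K]$ nearest to $x/\eta$. Move the contour to the path through $-\mathrm iK$, $\beta-\mathrm iK$, $\beta+\mathrm iK$ and $\mathrm iK$.

For $b$ between $0$ and $\beta$, we have $\eta b^2/2-bx\le0$. So on the horizontal segments the exponential has modulus at most $e^{-\eta K^2/2}$, and together they contribute at most $\frac K2e^{-\eta K^2/2}$ in modulus. On the vertical segment $w=\beta+\mathrm i\omega$, there are two cases.

- If $|x|\le\eta K$, the exponential equals $e^{-x^2/(2\eta)-\eta\omega^2/2}$, which is real and positive. Since $\operatorname{Re}(W/h)>0$, this segment has a contribution with nonnegative real part.
- If $|x|>\eta K$, the exponential has modulus at most $e^{-\eta K^2/2}$, and the segment contributes at most $\frac K2e^{-\eta K^2/2}$ in modulus.

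Thus the nonnegative function $Q_+(x)=\max(Q(x),0)\,\mathbf 1_{|x|\le\eta K}$ is everywhere within $\alpha'=Ke^{-\eta K^2/2}$ of $Q$. The function $f_+(y)=(Q_+*\psi)(x_y)/r$ therefore satisfies $|f-f_+|\le\alpha_S+\alpha'$.

*Normalization.* By (8), $f_+$ is a nonnegative mixture of rounded Gaussians, of total mass $\int Q_+\le K^2$. Let $I$ be the set of integers $y$ with $0\le y\le n$ or $|x_y|\le2K$. Since $K\le r\le\sqrt n$, we have $|I|\le6n$. Outside $I$, $f$ vanishes, and a component of the mixture lands there only if $|G_r|\ge Kr$. Hence
$$\sum_y|f(y)-f_+(y)|\le6n(\alpha_S+\alpha')+2K^2e^{-K^2/2}.$$

Let $U=t_S+rx$, where $x$ has density proportional to $Q_+$. Normalizing $f_+$ at most doubles its $\ell_1$ distance to $f$, so the same bound holds for the total variation distance. If $Q_+$ has mass zero, the bound is at least $1$, and we set $U=0$. We also set $U=0$ for the samples excluded by Lemma 3. Averaging over $S$, the total error is at most
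$$3e^{-p/25}+6n\big(2^{-M/2}+e^{-K^2/40}+Ke^{-\eta K^2/2}\big)+2K^2e^{-K^2/2}.$$
Since $\eta K^2=C_1L$ and $K^2\le n$, this is at most $\delta/3$ for large $C_1$. ∎

*Proof of Theorem 1.* Apply Markov's inequality to the best forecast. Except with probability $e^{-\Delta/2}\le\delta/3$ over $B$, the law of $D$ given $B$ satisfies the hypothesis of Lemma 2. Given $B$, the cell containing $D$ is independent of $S$, so we can mix the approximations of Lemma 4 over the cells.

Since $r>\sigma$, each $G_r$ is the sum of $G$ and an independent Gaussian, which we absorb into $U$. The exceptional values of $B$, the uncovered points and Lemma 4 each contribute at most $\delta/3$. ∎

## 4 Applications

### 4.1 Surveys

Let $\Phi$ be the standard normal distribution function. Two Gaussians of equal variance, whose means differ by at most $\mu$ standard deviations, are $(\varepsilon,\delta_\mu(\varepsilon))$-indistinguishable [BW18], where
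$$\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$

**Theorem 2.** *Let $\sigma$, $\Delta$ and $\eta$ be as in Theorem 1. Consider a $g$-scenario in which $D$ is $(\sigma,\Delta+g\ln(2n+1))$-unpredictable given $B$, and put $\mu=g/(\sigma\sqrt{1-\eta})$. Then for all $\varepsilon\ge0$, the public poll is*
$$\big(\varepsilon,\ \delta_\mu(\varepsilon)+(1+e^\varepsilon)\delta\big)\text{-private}.$$
*In particular, it is $(\varepsilon,5\delta)$-private for $\varepsilon=\mu\sqrt{2\ln(1/\delta)}+\mu^2/2$, if this value is at most $1$.*

*Proof.* The vector $D'-D$ has at most $(2n+1)^g$ possible values. Append it to $B$, and apply Lemma 1 and Theorem 1. The two tallies differ by the integer $d=S\cdot(D'-D)$, which is now a function of $(B,S)$ and satisfies $|d|\le g$.

The two views are thus within distance $\delta$ of $(B,S,\lfloor U+G\rceil)$ and $(B,S,\lfloor U+G+d\rceil)$, respectively. Given $(B,S,U)$, these are the same post-processing of $G$ and of $G+d$. Each approximation error is paid once, and one of them is multiplied by $e^\varepsilon$. The last claim follows from $\Phi(-t)\le e^{-t^2/2}$. ∎

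Suppose that all rates equal a constant $q\in(0,1)$, that $\lambda$ is constant, and that $L=\mathrm{polylog}(n)$. Take $\eta=1/\ln n$. By Lemma 1, min-entropy $nH(\lambda)+\mathrm{polylog}(n)$ gives noise of variance $(1-o(1))q(1-q)\lambda(1-\lambda)n$. The leading constant cannot be improved.

**Proposition 2.** *Fix $q\in(0,1)$ and $\lambda\in(0,1/2)$. Let all rates equal $q$, and let $\Delta=o(n)$. There are distributions with $H_\infty(D)\ge nH(\lambda)+\Delta$ for which every approximation of the form (1), with error $o(n^{-1/2})$, has*
$$\operatorname{Var}G\le(1+o(1))\,q(1-q)\lambda(1-\lambda)n .$$

*Proof.* Let $D$ be uniform on the vectors with exactly $m$ ones. Some $m=(\lambda+o(1))n$ gives the required entropy. Put $\sigma^2=q(1-q)\lambda(1-\lambda)n$.

With probability $1-o(1)$, the sample has size $(q+o(1))n$. Given such a sample, $Y=S\cdot D$ is hypergeometric, and asymptotically normal with variance $(1+o(1))\sigma^2$. Its largest atom is therefore at least $(1-o(1))/(\sigma\sqrt{2\pi})$. Since $\mathbb P[Y\le y]-\mathbb P[Y+1\le y]=\mathbb P[Y=y]$, the same lower bound holds for $d_{TV}((S,Y),(S,Y+1))$.

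An approximation with variance $s^2$ bounds this distance by $1/(s\sqrt{2\pi})+o(n^{-1/2})$. Hence $s\le(1+o(1))\sigma$. ∎

### 4.2 Elections

In an election, people decide whether to take part. Their propensity to do so depends on their opinion and on their surroundings. We now allow any such dependence, and only require each decision to retain some independent randomness. The turnout is then informative about the opinions, so we measure the attacker's uncertainty after she has seen it.

**Theorem 3.** *For all $\gamma>0$ and $\tau\in(0,1/2]$, there is $c_0>0$ such that the following holds for large $n$. Let $(D,D',B)$ be a 1-scenario, and let $q\in[\tau,1-\tau]^n$ be a random vector that depends on it arbitrarily. Given $(D,D',B,q)$, let the $S_j$ be independent with $\mathbb P[S_j=1]=q_j$. If $H_\infty(D\mid B,S)\ge\gamma n$, then for all $\delta\ge e^{-c_0n^{1/5}}$,*
$$(B,S,S\cdot D)\approx_{\varepsilon,\delta}(B,S,S\cdot D'),\qquad\varepsilon=\sqrt{\frac{\ln(1/\delta)}{c_0n}} .$$

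*Proof.* Implicit constants depend only on $\gamma$ and $\tau$. Append $D'-D$ to $B$. For large $n$, the min-entropy remains at least $3\gamma n/4$. Choose $0<b\le\min(\tau,1/4)$ with $H(2b)\le\gamma/4$.

Generate $S$ in two steps. First, place each person independently in a *pool* $J$ with probability $b$. Then let $S_j$ be a fair coin if $j\in J$, and a Bernoulli variable of parameter $(q_j-b/2)/(1-b)$ otherwise. We show that the opinions in the pool remain unpredictable when $J$ is revealed. Let $(D^*,q^*)$ be a conditionally independent copy of $(D,q)$ given $(B,S,J)$.

*The two copies are far apart.* We have $|J|\le2bn$ except with probability $e^{-bn/3}$. There are at most $e^{\gamma n/4}$ such pools, and at most $e^{\gamma n/4}$ points in a Hamming ball of radius $2bn$. So the probability that $D$ and $D^*$ differ in at most $2bn$ records is at most $e^{-bn/3}+e^{\gamma n/2}e^{-3\gamma n/4}$.

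*The pool contains many of their differences.* Given $(B,S,D,q)$, the events $j\in J$ are independent, with probabilities $b/(2q_j)$ or $b/(2(1-q_j))$ according to the value of $S_j$. Adding an element to $J$ therefore multiplies $\mathbb P[J\mid S,q]$ by a factor in $[b/2,b/\tau]$. By averaging, the same holds for $\mathbb P[J\mid B,S]$. Given $B$, $S$ and both copies, Bayes' rule shows that the law of $J$ is proportional to
$$\frac{\mathbb P[J\mid S,q]\;\mathbb P[J\mid S,q^*]}{\mathbb P[J\mid B,S]} .$$
Under this law, whatever the other memberships are, the odds of $j\in J$ are at least $b\tau/4$. So $J$ stochastically dominates an independent sample of rate $b\tau/8$. By a Chernoff bound, except with probability $e^{-\Omega(n)}$, the copies differ in more than $b^2\tau n/8$ records of the pool.

*Conclusion.* Let $B'$ consist of $B$, $J$, the turnout outside $J$ and the tally outside $J$. Given $(D,B')$, the turnout in $J$ is uniform. It is thus a public sample, with rates $1/2$ on $J$ and $0$ elsewhere, and it does not affect the law of $D$. By the last two parts of Lemma 1, $D$ is $(\Omega(\sqrt n),\Omega(n))$-unpredictable given $B'$ for these rates.

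For small $c_0$, Theorem 1 applies with $\eta=1/2$ and error $\delta/5$, and gives variance $\Omega(n)$. The two full tallies are known shifts of the pool's tally, and the shifts differ by at most $1$. We conclude as in Theorem 2. ∎

### 4.3 Application to histograms and $k$-anonymity

Suppose now that records lie in a finite set $\mathcal T$. Consider the causal scenario with $D(i)=a$ and $D'(i)=b\ne a$. Let $X_j$ indicate whether $D(j)=a$, and let $\bar D$ be the database in which the values $a$ and $b$ are merged.

**Corollary 1.** *Suppose that $X$ is $(\sigma,\Delta)$-unpredictable given $(B,\bar D)$, with $\sigma$ and $\Delta$ as in Theorem 1. Then releasing a public sample and its exact histogram satisfies the conclusion of Theorem 2 with $g=1$.*

*Proof.* The merged database is the same for $D$ and $D'$. Given $\bar D$ and $S$, the histogram is determined by the count of $a$, which is $S\cdot X$ for $D$ and $S\cdot X-S_i$ for $D'$. Apply Theorem 1 and argue as in Theorem 2. ∎

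By post-processing, this covers every mechanism that depends only on the multiset of sampled records. It includes $k$-anonymity with a *data-dependent* generalization, which the analysis in [DMKB19] excludes. The hypothesis requires both $a$ and $b$ to be common, so the corollary says nothing about rare values.

## 5 Composition

Repeated releases need a separate argument. The attacker's posterior after one tally depends on her hypothesis about the target, so a later tally might reveal the noise in an earlier one. The usual composition theorems therefore do not apply.

Let records take values in any set. A *question* assigns a binary answer to each person, as a function of their index and record. Fix $k$ questions and a causal scenario with target $i$. Let $X^t\in\{0,1\}^n$ list the answers to question $t$, with coordinate $i$ set to $0$.

**Theorem 4.** *There is a universal constant $C'$ such that the following holds for all $\varepsilon\in(0,1]$. Suppose that the $k$ questions are asked of independent public samples with fixed rates $q$. If each $X^t$ is $(\sigma,\Delta)$-unpredictable given $B$, with*
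$$\sigma^2\ge C'\big(kL^2/\varepsilon^2+L^5\big),\qquad\Delta\ge C'\big(kL+L^4\big),$$
*then releasing all $k$ samples and their exact tallies is $(\varepsilon,\delta)$-private.*

The vectors $X^t$ may all be equal. So the theorem covers the differencing attack, in which one question is asked with and without the target, as long as the samples are fresh.

Theorem 1 lets us shift one tally while all others are held fixed. The next lemma shows that such shifts cost only a factor $\sqrt k$ if their signs are random. A symmetry of the samples will then supply the random signs.

Let $V$ be a discrete random vector in $\mathbb R^k$, with mass function $P$ conditionally on a variable $E$. Let $\mathbf e_t$ be the standard basis vectors. For parameters $0\le\beta\le\varepsilon_0$, call a point $y$ *$t$-good* if $P(y)>0$ and
$$P(y\pm\mathbf e_t)\ge e^{-\varepsilon_0}P(y),\qquad P(y+\mathbf e_t)\,P(y-\mathbf e_t)\ge e^{-2\beta}P(y)^2 .$$

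**Lemma 5.** *Suppose that for each $t$, $V$ is $t$-good with probability at least $1-\delta_0$. Let $d\in\{0,\pm1\}^k$, let $\chi$ be an independent uniform sign vector, and let $\chi d$ be their coordinatewise product. If $\varepsilon\ge k\beta+\varepsilon_0\sqrt{2k\ln(1/\delta_0)}$, then*
$$(E,\chi,V)\approx_{\varepsilon,\;(1+ke^\varepsilon)\delta_0}(E,\chi,V+\chi d).$$

*Proof.* Put $V^t=V+\sum_{s\le t}\chi_sd_s\mathbf e_s$. Let $\ell_t=\ln\frac{P(V^{t-1})}{P(V^t)}$ if $V^{t-1}$ is $t$-good, and $\ell_t=0$ otherwise. Given $E$, $V$ and the earlier signs, $\ell_t$ takes two equally likely values. Each is at most $\varepsilon_0$, and their sum is at most $2\beta$. So for $\alpha\ge0$,
$$\mathbb E\big[e^{\alpha\ell_t}\mid E,V,\chi_1,\dots,\chi_{t-1}\big]\le e^{\alpha\beta}\cosh(\alpha\varepsilon_0)\le e^{\alpha\beta+\alpha^2\varepsilon_0^2/2}.$$
By the maximal inequality for nonnegative supermartingales, all partial sums of the $\ell_t$ are at most $\varepsilon$, except with probability $\delta_0$.

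Suppose they are, and that $t$ is the first index for which $V^{t-1}$ is not $t$-good. Then $P(V)\le e^\varepsilon P(V^{t-1})$. For fixed $\chi$, the map $V\mapsto V^{t-1}$ is a translation, so this event has probability at most $e^\varepsilon\delta_0$.

Thus $P(V)\le e^\varepsilon P(V+\chi d)$, except with probability $\delta'=(1+ke^\varepsilon)\delta_0$. For any set $F$, possibly depending on $(E,\chi)$, this gives
$$\mathbb P[V\in F]\le e^\varepsilon\,\mathbb P[V-\chi d\in F]+\delta'.$$
Replacing $d$ by $-d$ gives one of the required inequalities. Replacing $F$ by $F-\chi d$ gives the other. ∎

*Proof of Theorem 4.* Unpredictability forces $\sigma^2\le n$, so $k\le n$. Condition throughout on the target's participation bits $S^t_i$.

*Symmetrizing the samples.* Independently for each $t$ and $j\ne i$, put $j$ in a pool $J_t$ with probability $2\min(q_j,1-q_j)$, which is at least $2v_j$. In the pool, set $S^t_j=(1+\zeta^t_j)/2$ for a uniform sign $\zeta^t_j$. Outside the pool, set $S^t_j=\mathbf 1_{q_j>1/2}$. This generates samples with the right law, and $S^t\cdot X^t=A_t+V_t$, where
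$$A_t=\sum_{j\notin J_t}S^t_jX^t_j+\frac12\sum_{j\in J_t}X^t_j,\qquad V_t=\frac12\sum_{j\in J_t}\zeta^t_jX^t_j .$$
Each of these variables has at most $2n+1$ values. We give the attacker $E=(B,J,A,\zeta)$.

*Each tally is noisy given the others.* Let $X^*$ be a conditionally independent copy of $X^t$ given $B$. Using $X^*$ as a forecast shows that $\|X^t-X^*\|>\sigma$, except with probability $e^{-\Delta}$. In that case, the expected number of their differences in $J_t$ is at least $2\sigma^2$. This number then exceeds $\sigma^2$, except with probability $e^{-\sigma^2/4}$.

Let $B_t$ consist of $B$, $J$, $A$ and all $(\zeta^s,V_s)$ with $s\ne t$. Given $B_t$, $S^t$ is a public sample with rates $1/2$ on $J_t$, and $0$ or $1$ elsewhere. By Lemma 1, $X^t$ is $(\sigma/4,\Delta')$-unpredictable given $B_t$ for these rates, with
$$\Delta'=\tfrac12\min(\Delta,\sigma^2/4)-1-2k\ln(2n+1).$$
For large $C'$, Theorem 1 applies with $\eta=1/2$ and error $e^{-14L}$. Let $f$ be the mass function of $S^t\cdot X^t$ given $(B_t,S^t)$. By Markov's inequality, except with probability $e^{-4L}$, $f$ is within distance $e^{-10L}$ of a mixture $\tilde f$ of rounded Gaussians of variance $s^2=\sigma^2/32$.

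*Typical points are good.* The function $\tilde f$ is the restriction to the integers of a mixture of Gaussian densities of variance $s^2$. So by the Cauchy–Schwarz inequality,
$$\tilde f(y+1)\,\tilde f(y-1)\ge e^{-1/s^2}\tilde f(y)^2 .\tag{9}$$
Suppose $f(y)\ge e^{-4L}$, so that $\tilde f(y)\ge e^{-5L}$. Let $a=\ln(\tilde f(y)/\tilde f(y-1))$. For every integer $m\ge1$, (9) gives
$$0\ge\ln\tilde f(y+m)\ge-5L+ma-\frac{m(m+1)}{2s^2}.$$
Taking $m=\lceil s\sqrt{5L}\rceil$ gives $a\le7\sqrt L/s\le1$. The same argument applies with $y+1$ in place of $y-1$.

Thus $\tilde f\ge e^{-6L}$ at $y-1$, $y$ and $y+1$. At these points, $|\ln f-\ln\tilde f|\le2e^{-4L}\le1/(8s^2)$. Since $f$ is the law of $V_t$ given $E$ and the other coordinates of $V$, shifted by $A_t$, the corresponding point is $t$-good with
$$\varepsilon_0=8\sqrt L/s,\qquad\beta=1/s^2.$$
The tally has at most $n+1$ values, so the total failure probability is at most $(n+2)e^{-4L}\le\delta_0:=e^{-3L}$.

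*Removing the signs.* Changing the target's record adds a fixed vector $d\in\{0,\pm1\}^k$ to the tallies. For large $C'$, Lemma 5 applies with the given $\varepsilon$, and $(1+ke^\varepsilon)\delta_0\le\delta$.

On both sides of its conclusion, multiply $\zeta^t$ and the $t$-th coordinate of the last argument by $\chi_t$, for each $t$, and then discard $\chi$. Flipping $(\zeta^t,V_t)$ preserves the law of $(E,V)$, and it turns the shift $\chi d$ into $d$. So $(E,V)\approx_{\varepsilon,\delta}(E,V+d)$. The two releases are the same post-processing of these variables. ∎

For constant rates, constant $\varepsilon$, linear min-entropy and $L=o(n^{1/5})$, Theorem 4 allows $\Omega(n/L^2)$ surveys. This is optimal up to the factor $L^2$. Indeed, take $q=1/2$ and an attacker who knows the total of the other records, which costs at most $\ln n$ in entropy. The average of $100n$ tallies for the same question has standard deviation at most $1/20$, while the target's answer moves its mean by $1/2$.

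## 6 Conclusion

With independent random participation, the privacy of an exact tally does not require a model of the correlations in the data or of the form of the attacker's knowledge. A lower bound on her forecasting error is enough, and the sample can be public. The resulting variance is asymptotically optimal for a given entropy. The guarantee extends to self-selected turnout and to repeated non-adaptive surveys.

Two restrictions are necessary. Some randomness is needed, by Proposition 1. And the attacker's knowledge cannot depend freely on both the data and the sample, since the parity of the other *sampled* votes reveals a sampled target's vote.

Other restrictions may be artifacts of the proofs. The constants are too large to certify a particular election. For linear entropy, we reach $\delta=e^{-\Omega(n^{1/5})}$, whereas independent records allow $\delta=e^{-\Omega(\varepsilon^2n)}$. We leave open whether this exponential rate holds for all high-entropy data, and whether Theorem 4 extends to questions chosen on the basis of earlier tallies.
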